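# On the Price of Bias-Correction in Distributed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact diffusion removes the steady-state bias of the diffusion strategy by adding one correction step. Existing error bounds suggest that, over sparse networks, this step costs nothing when gradients are noisy. Those bounds treat the worst case of each method separately, and do not tell how the two methods compare on the same problem.

This work gives matching upper and lower bounds for that comparison. For costs with condition number $\kappa$, the correction step can multiply the steady-state mean-square deviation (MSD) by a factor of order $\kappa$, and by no more. This happens even with identical costs and with step-sizes arbitrarily small relative to the spectral gap. For quadratic costs with additive noise and small step-sizes, we find the exact factors: $\kappa$ over all networks (for $\kappa\ge2$), $\sqrt\kappa$ over long cycles, and $1$ over large periodic grids. We also give a bound that depends only on how unequal the noise levels are, with a matching example.

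## I. Introduction

Consider $K$ networked agents that use streaming data to compute

$$w^\star=\arg\min_{w\in\mathbb R^M}\sum_{k=1}^K J_k(w),\qquad J_k(w)=\mathbb E\,Q(w;\xi_k).\tag{1}$$

The Hessians of the costs lie between $\nu I$ and $\delta I$, and $\kappa=\delta/\nu$. Let $A$ be a symmetric combination matrix with second largest eigenvalue magnitude $\lambda$, and let $\bar A=[\bar a_{\ell k}]=(I+A)/2$. Exact diffusion [2]–[4] starts from $\psi_{k,-1}=w_{k,-1}$ and repeats

$$\psi_{k,t}=w_{k,t-1}-\mu\nabla Q(w_{k,t-1};\xi_{k,t}),\qquad\textbf{(Adapt)}\tag{2}$$

$$\phi_{k,t}=\psi_{k,t}+w_{k,t-1}-\psi_{k,t-1},\qquad\textbf{(Correct)}\tag{3}$$

$$w_{k,t}=\sum_\ell\bar a_{\ell k}\,\phi_{\ell,t}.\qquad\textbf{(Combine)}\tag{4}$$

Replacing (3) by $\phi_{k,t}=\psi_{k,t}$ gives diffusion [5]. We give both methods the weights $\bar A$, so that the correction step is their only difference. Remark 3 treats diffusion with weights $A$. Performance is measured by the full steady-state error, with no expansion in $\mu$:

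$$\mathrm{MSD}=\lim_{t\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|w_{k,t}-w^\star\|^2.\tag{5}$$

The subscripts "ed" and "d" identify the method.

Yuan, Alghunaim, Ying and Sayed [1] asked when the correction step is worthwhile under gradient noise of average variance $\sigma^2$. For step-sizes below a multiple of $1-\lambda$, they proved

$$\mathrm{MSD}_{\rm ed}=O\Big(\frac{\mu\sigma^2}{K\nu}+\frac{\kappa^2\mu^2\sigma^2}{1-\lambda}\Big).\tag{6}$$

As $\lambda\to1$, their bound for diffusion has the same two terms and a third, proportional to $b^2=\frac1K\sum_k\|\nabla J_k(w^\star)\|^2$. They concluded that over sparse networks the methods are similar when $b=0$, and that exact diffusion is preferable otherwise [1, Table I]. They also proved that the two MSDs agree to first order as $\mu\to0$ on a fixed problem [1, Thm. 2]. They described the range of this agreement roughly as $\mu\lesssim(1-\lambda)^{2+x}$ with $x>0$.

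We determine how far these conclusions hold problem by problem. To do so we study the *price* of bias-correction,

$$\mathcal P=\mathrm{MSD}_{\rm ed}/\mathrm{MSD}_{\rm d},\tag{7}$$

where both methods use the same network, costs, noise and step-size.

### A. Main Results

First, the largest price is of order $\kappa$. Theorem 1 gives $\mathcal P\le72\kappa$ on every network, under a step-size condition that does not involve the network. Theorem 5 gives examples with $\mathcal P\ge\kappa/3000$ in which all agents have the same cost, $\lambda$ is fixed, and $\mu$ is arbitrarily small. Hence no step-size threshold that depends only on $\lambda$, $\nu$ and $\delta$ makes the two methods comparable within a universal constant.

Second, for quadratic costs with additive noise we find exact constants, listed in Table I. In this class the methods have the same variance, up to an $O(\mu^2\sigma^2)$ term, throughout the range $\mu=o(1-\lambda)$. This range cannot be widened by any unbounded factor. Beyond it, the correction step can either raise or lower the MSD by $\sqrt\kappa$ on an ordinary cycle, even though $b=0$.

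Third, for quadratic problems a large price requires unequal noise levels as well as unequal curvatures. If the noise standard deviations differ by at most a factor $\chi$, then $\mathcal P\le\gamma(1+\chi)^2/(4\chi)$ for every $\kappa$. Here $\gamma<2$ depends only on the smallest eigenvalue of $A$. This bound is attained in the limit by examples in which $\gamma\to1$.

**Table I. Largest price of bias-correction as $\mu\to0$.**

| Costs | Networks and step-sizes | Largest price | Results |
|---|---|---|---|
| General | All networks | $\Theta(\kappa)$ | Thms. 1, 5 |
| Quadratic | All networks, $\kappa\ge2$ | $\kappa$ | Thms. 2, 4 |
| Quadratic | Cycles with fixed weights, $\mu\gg1-\lambda$ | $\sqrt\kappa$ | Thm. 4 |
| Quadratic | Large periodic grids with fixed weights | $1$ | Cor. 1 |
| Quadratic | All networks, $\mu\ll1-\lambda$ | $1$, apart from $\mu^2\sigma^2/2$ in the MSD | Cor. 1 |

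### B. Related Work

The works [6], [7] sharpened the analysis of exact diffusion, and [6] showed that its transient time matches a lower bound for diffusion with homogeneous data. For diffusion, [8], [9] give bounds that use the whole spectrum of $A$, and [10] expands the stationary law in the step-size. None of these results bounds (7) uniformly over problems.

Other disadvantages of bias-correction are known. They concern classical primal-dual methods [11], drifting costs [12], and gradient tracking with eigenvalues near $-1$ [13]. The advantage of diffusion on dense networks found in [1] involves running it with $A$ rather than $\bar A$. Our examples use static costs and the same positive definite weights for both methods. In the federated setting, [14] compares different correction gains on a fixed problem, mainly through the covariance of time averages. To our knowledge, the sharp factors in Table I are new.

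Two ideas come from elsewhere. Averaging damping and noise over normal modes is familiar from weakly damped harmonic networks [15], [16]. We need a discrete-time version whose error is controlled as the network grows. The proof of Theorem 2(b) uses the principle that a skew-symmetric perturbation lowers a variance, known from nonreversible sampling [17], together with the classical argument for Kantorovich's inequality.

**Notation.** We write $\preceq$ for the positive semidefinite order, $\|x\|_C^2=x^{\mathsf T}Cx$, $\operatorname{sym}X=(X+X^{\mathsf T})/2$ and $\langle X,Y\rangle=\operatorname{Tr}(X^{\mathsf T}Y)$. We abbreviate $a=\mu\nu$ and $d=\mu\delta$. In all limits, $\nu$ and $\delta$ are fixed. Whenever we form a ratio, the noise at $w^\star$ is assumed nonzero.

## II. Error Dynamics

### A. General Costs

**Assumption 1 (Costs).** Each $J_k$ is twice differentiable, with $0\prec\nu I\preceq\nabla^2J_k\preceq\delta I$.

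**Assumption 2 (Network).** The matrix $A$ is nonnegative, symmetric and doubly stochastic, and $\lambda<1$.

**Assumption 3 (Noise).** The data are independent across agents and i.i.d. over time. The noise $s_{k,t}(w)=\nabla Q(w;\xi_{k,t})-\nabla J_k(w)$ has zero mean, $\sigma_k^2=\mathbb E\|s_{k,t}(w^\star)\|^2$ is finite, and

$$\mathbb E\|s_{k,t}(w)-s_{k,t}(w')\|^2\le\beta^2\|w-w'\|^2.$$

These assumptions are in force throughout, as is the condition

$$0<\mu\le\min\{1/\delta,\ \nu/(4\beta^2)\}.\tag{8}$$

Put $\sigma^2=\frac1K\sum_k\sigma_k^2$, $N=(\bar A^{-1}-I)\otimes I_M$ and $U=N^{1/2}$. The nonzero eigenvalues of $N$ are at least $(1-\lambda)/2$. Stack the errors $w_{k,t}-w^\star$ into $x_t$, the noises $s_{k,t}(w_{k,t-1})$ into $s_t$, and the gradients $\nabla J_k(w^\star+x_k)$ into $g(x)$. Define

$$\tilde\psi_t=x_{t-1}-\mu[g(x_{t-1})-g(0)]-\mu s_t.$$

**Lemma 1 (Error dynamics).** Exact diffusion satisfies

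$$x_t+Uy_t=\tilde\psi_t,\qquad y_t-Ux_t=y_{t-1},\qquad y_t\in\operatorname{range}U,\tag{9}$$

and diffusion satisfies

$$(I+N)x_t=\tilde\psi_t-\mu g(0).\tag{10}$$

Each recursion has a unique stationary law with finite second moments, and (5) equals $\mathbb E\|x\|^2/K$ under that law.

**Proof.** In stacked form, (3) and (4) give $\psi_t-w_t=\psi_{t-1}-w_{t-1}+Nx_t$. Since $g(0)\in\operatorname{range}U$, we may define $y_t\in\operatorname{range}U$ by $Uy_t=\psi_t-w_t+\mu g(0)$. This gives (9), and (10) is immediate.

For any $C\succeq0$ commuting with $N$, squaring and adding the two equations in (9) gives

$$\|x_t\|^2_{C(I+N)}+\|y_t\|^2_{C(I+N)}=\|\tilde\psi_t\|_C^2+\|y_{t-1}\|_C^2.\tag{11}$$

The same identity holds for the difference of two runs on the same data. For that difference, the map $x_{t-1}\mapsto\tilde\psi_t$ multiplies the mean square by at most $(1-a)^2+\mu^2\beta^2<1$. Also, $N$ is positive definite on $\operatorname{range}U$. Taking $C=I$ shows that (9) is a strict mean-square contraction for $\|x\|^2+\|y\|^2_{I+N}$. Likewise, (10) is one for $\|x\|^2$. The contraction principle in the quadratic Wasserstein metric completes the proof. ∎

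### B. Transformed Dynamics for Quadratic Costs

We call a problem *quadratic* if each Hessian is a constant matrix $H_k$ and the noise does not depend on $w$. Let $S_k$ be the noise covariance, $H=\operatorname{diag}\{H_k\}$ and $S=\operatorname{diag}\{S_k\}$. Define

$$B=I-\mu H,\quad R=N+\mu H,\quad D_{\rm ed}=2I+\tfrac12N-\mu H,\quad D_{\rm d}=2I+N-\mu H.\tag{12}$$

Let $V=\frac1K\operatorname{Tr}\operatorname{Cov}(x)$ be the steady-state variance. Then $\mathrm{MSD}_{\rm ed}=V_{\rm ed}$. Also $\mathrm{MSD}_{\rm d}\ge V_{\rm d}$, with equality if $b=0$.

The next two lemmas hold for every symmetric $H$ with $\nu I\preceq H\preceq\delta I$, whether or not it is block diagonal.

**Lemma 2 (Frequency representation).** Write $\tilde\psi_{t+1}=Bx_t+f_t$ and $z=(1+p)/(1-p)$. The transfer function from $f$ to $x$ is $T=(1-p)G(p)$, where

$$G_{\rm ed}(p)=\Big(pD_{\rm ed}+R+\frac N{2p}\Big)^{-1},\qquad G_{\rm d}(p)=(pD_{\rm d}+R)^{-1}.\tag{13}$$

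For both methods,

$$V=\frac{\mu^2}K\operatorname{Tr}(PS),\qquad P=\frac1\pi\int_{\mathbb R}G(\mathrm i\omega)^*G(\mathrm i\omega)\,\mathrm d\omega,\tag{14}$$

$$\|T\|\le1/(\mu\lambda_{\min}(H))\quad\text{on }|z|=1.\tag{15}$$

If $H$ commutes with $N$, then $P=(DR)^{-1}$, with $D$ the matrix in (12) for the method concerned.

**Proof.** Equations (9) and (10) give

$$T_{\rm ed}^{-1}=z\Big(I+\frac z{z-1}N\Big)-B,\qquad T_{\rm d}^{-1}=z(I+N)-B.$$

Substituting for $z$ gives (13). On the unit circle, $\operatorname{Re}\frac z{z-1}=\frac12$. The first term of each expression therefore has singular values at least $1$, which gives (15).

Parseval's identity with $z=e^{\mathrm i\theta}$ and $\omega=\tan(\theta/2)$ gives (14). The last claim follows by simultaneous diagonalization and the formula

$$\int_{\mathbb R}\frac{\mathrm d\omega}{r^2+(m\omega-c/\omega)^2}=\frac{\pi}{mr}\qquad(m,r>0,\ c\ge0).\qquad∎$$

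Let $P^h$ denote $P$ for $H=hI$. Explicitly,

$$\begin{aligned}(P^h_{\rm ed})^{-1}&=\tfrac12N^2+(2-\tfrac12\mu h)N+\mu h(2-\mu h)I,\\ (P^h_{\rm d})^{-1}&=N^2+2N+\mu h(2-\mu h)I.\end{aligned}\tag{16}$$

**Lemma 3 (Comparison with uniform curvature).** If $d<1$, both methods satisfy

$$(1-d)P^\delta\preceq P\preceq(1-d)^{-1}P^\nu.\tag{17}$$

Moreover,

$$(1-d)P_{\rm d}\preceq\Gamma(H)\preceq P_{\rm d},\qquad\text{where }\ \Gamma(H)=\tfrac12(R^{-1}-D_{\rm d}^{-1}).\tag{18}$$

**Proof.** See Appendix A. ∎

## III. Mean-Square Comparison

**Theorem 1 (General costs).** Under Assumptions 1–3 and (8),

$$\mathrm{MSD}_{\rm ed}\le72\kappa\,\mathrm{MSD}_{\rm d}.$$

**Proof.** See Appendix B. ∎

**Theorem 2 (Quadratic costs).** Consider a quadratic problem with $\mu\delta<1$.

(a) On every network,

$$\frac{(1-\mu\delta)^2}{\kappa}\,V_{\rm d}\le\mathrm{MSD}_{\rm ed}\le\frac{\max\{\kappa,2\}}{(1-\mu\delta)^2}\,V_{\rm d}.\tag{19}$$

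(b) Suppose $\sigma_0^2I\preceq S_k\preceq\chi^2\sigma_0^2I$ for all $k$, with $\sigma_0>0$. Then

$$\mathrm{MSD}_{\rm ed}\le\gamma\,\frac{(1+\chi)^2}{4\chi}\,V_{\rm d},\qquad\gamma=\frac4{3+\lambda_{\min}(A)}<2.\tag{20}$$

**Proof.** See Appendix C. ∎

Since $V_{\rm d}\le\mathrm{MSD}_{\rm d}$, the upper bounds in (19) and (20) bound the price for every $b$.

**Remark 1 (Uniform noise).** If all agents have the same isotropic noise, (20) gives $\mathcal P\le\gamma<2$. This holds however different the Hessians are, and they need not commute.

## IV. Mean-Square Deviation Expression

The lower bounds require the MSD of exact diffusion at step-sizes larger than $1-\lambda$. Let $0=n_0<n_1<\cdots$ be the distinct eigenvalues of $N$, with spectral projectors $\Pi_j$. Define

$$\hat H=\sum_j\Pi_jH\Pi_j,\qquad\Delta=\min\Big\{1,\ \min_{j<l}\max\{\sqrt{n_l}-\sqrt{n_j},\,n_l\}\Big\},\tag{21}$$

$$\hat V=\frac{\mu^2}K\operatorname{Tr}\Big\{\big[(2I+\tfrac12N-\mu\hat H)(N+\mu\hat H)\big]^{-1}S\Big\}.\tag{22}$$

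The matrix $\hat H$ commutes with $N$ and satisfies $\nu I\preceq\hat H\preceq\delta I$. On every network, $\Delta\ge(1-\lambda)/2$.

**Theorem 3 (MSD expression).** There is an absolute constant $c_0$ such that every quadratic problem satisfies

$$\Big|\sqrt{\mathrm{MSD}_{\rm ed}/\hat V}-1\Big|\le c_0\,\kappa^3\sqrt{\mu\delta/\Delta}.\tag{23}$$

**Proof.** See Appendix D. ∎

Expression (22) explains the examples that follow. Under exact diffusion, a slow mode oscillates at a frequency near $\sqrt{n_j}$. These oscillations cancel the coupling between modes, so each mode sees the curvature averaged over its support. Under diffusion, an agent's noise is damped by the curvature nearby. The correction step therefore hurts when the noisy agents have unusually large curvature, and helps when they have unusually small curvature.

**Corollary 1 (When the methods agree).** Consider any sequence of quadratic problems.

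(a) If $\mu/(1-\lambda)\to0$, then

$$(1-o(1))V_{\rm d}\le\mathrm{MSD}_{\rm ed}\le(1+o(1))V_{\rm d}+\tfrac12\mu^2\sigma^2.$$

(b) Let $\bar A=I-\alpha L$, where $L$ is the Laplacian of the $\sqrt K\times\sqrt K$ periodic grid and $\alpha\in(0,1/10]$ is fixed. If $K\to\infty$ and $\mu\to0$ at any relative rate, then $\mathrm{MSD}_{\rm ed}/V_{\rm d}\to1$.

**Proof.** See Appendix E. ∎

## V. Lower Bounds

### A. Cyclic Networks

Let $\bar A=I-\alpha L_K$, where $L_K$ is the Laplacian of the cycle on $K$ agents and $0<\alpha\le1/6$. The choice $\alpha=1/6$ gives $A$ the usual weights $1/3$. For fixed $\alpha$, the gap $1-\lambda$ is of order $K^{-2}$.

**Theorem 4 (Exact constants).**

(a) *Fixed weights.* Fix $\alpha$, and let $\mu\to0$ with $\mu K^2\to\infty$. Every sequence of quadratic problems satisfies

$$\kappa^{-1/2}-o(1)\le\mathrm{MSD}_{\rm ed}/V_{\rm d}\le\kappa^{1/2}+o(1).$$

If also $\mu K\to0$, there are scalar quadratic problems with $b=0$ for which $\mathcal P\to\kappa^{1/2}$, and others for which $\mathcal P\to\kappa^{-1/2}$.

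(b) *Weak links.* Take $\alpha=\mu^{3/2}$. Let first $\mu\to0$, and then $K\to\infty$ through odd values. There are scalar quadratic problems with $b=0$ for which $\mathcal P\to\kappa$, and others for which $\mathcal P\to1/\kappa$. For every $\chi\ge1$, there are also such problems, with $\kappa=\chi$ and noise as in Theorem 2(b), for which $\gamma\to1$ and $\mathcal P\to(1+\chi)^2/(4\chi)$.

**Proof.** See Appendix F. ∎

In part (a), $\mu/(1-\lambda)$ may grow arbitrarily slowly. Thus the range in Corollary 1(a) cannot be widened by an unbounded factor.

### B. Identical Non-Quadratic Costs

The step-sizes in Theorem 4 exceed the range analyzed in [1]. Corollary 1(a) shows that this is unavoidable for quadratic problems. For general costs, a price of order $\kappa$ also occurs inside that range.

**Theorem 5 (Arbitrarily small step-sizes).** Fix $\nu$ and $\delta$ with $\kappa\ge4$. Let $\lambda$ be sufficiently close to $1$, and let $\mu$ be sufficiently small given $\lambda$. There are a network with this $\lambda$ and a problem with $M=2$, identical costs and additive Gaussian noise such that

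$$\mathrm{MSD}_{\rm ed}\ge\frac{\kappa}{3000}\,\mathrm{MSD}_{\rm d}.$$

**Proof.** See Appendix G. ∎

The network size and the cost depend on $\mu$, so this does not conflict with the fixed-problem limit in [1, Thm. 2]. The constants in Theorems 1 and 5 are not optimized.

**Remark 2 (Nonzero bias).** Add to the costs linear terms that sum to zero. This leaves (9) unchanged and, by contraction, changes $\sqrt{\mathrm{MSD}_{\rm d}}$ by at most $b/\nu$. The losses in Theorems 4 and 5 therefore persist for small $b>0$.

**Remark 3 (Diffusion with weights $A$).** In each example $\bar A=I-\alpha L$ and $A=I-2\alpha L$. For $\alpha\le1/20$, the computations for diffusion apply with $2\alpha$ in place of $\alpha$. This multiplies its asymptotic MSD by $2^{-1/2}$ in Theorem 4(a), by $1$ in Theorem 4(b), and by $1/2$ in Theorem 5. The losses are thus at least as large under the convention of [1].

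## Appendix A: Proof of Lemma 3

*Diffusion.* Let $W=(I+N)^{-1}$ and $\tilde B=W^{1/2}BW^{1/2}$. The response to an impulse $f$ is $x_t=W^{1/2}\tilde B^tW^{1/2}f$ for $t\ge0$. Hence $\sum_t\|x_t\|^2=f^{\mathsf T}P_{\rm d}f$, and

$$\sum_tx_t^{\mathsf T}Bx_t=f^{\mathsf T}W^{1/2}\tilde B(I-\tilde B^2)^{-1}W^{1/2}f=f^{\mathsf T}\Gamma(H)f.$$

Since $(1-d)I\preceq B\preceq I$, this proves (18). The map $\Gamma$ is decreasing in $H$, and $\Gamma(hI)=(1-\mu h)P^h_{\rm d}$. This gives (17).

*Exact diffusion.* Drop the subscript, fix a real vector $f$, and set

$$F(p)=(1+p)^2f^{\mathsf T}G(p)f-p\,f^{\mathsf T}D^{-1}f.$$

For $\operatorname{Re}p\ge0$ and $p\ne0$, the Hermitian part of $G^{-1}$ is at least $aI$. So the rational function $F$ has no pole in the closed right half-plane. It is also bounded at infinity.

With $x=G(\mathrm i\omega)f$, we have $f^{\mathsf T}Gf=x^*Rx-\mathrm i\,x^*(\omega D-\frac N{2\omega})x$. The terms in $N$ then cancel from the real part of $F$:

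$$\operatorname{Re}F(\mathrm i\omega)=x^*\big[4\omega^2I+(1-3\omega^2)\mu H\big]x.$$

Consequently,

$$\frac{\operatorname{Re}F(\mathrm i\omega)}{d+(4-3a)\omega^2}\le\|x\|^2\le\frac{\operatorname{Re}F(\mathrm i\omega)}{a+(4-3d)\omega^2}.\tag{24}$$

For $0<r\le1$, Poisson's formula and (13) give

$$\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}F(\mathrm i\omega)}{r^2+\omega^2}\,\mathrm d\omega=\frac{F(r)}r=2f^{\mathsf T}\big[(N+Y_r)^{-1}-(N+4I-2\mu H)^{-1}\big]f,$$

where $Y_r=[4r^2I+2r(1-r)\mu H]/(1+r)^2$. For any scalar $h$,

$$4r^2+2r(1-r)h-(1+r)^2h=(4-3h)r^2-h.$$

Thus $Y_r\succeq aI$ when $r^2=a/(4-3d)$, and $Y_r\preceq dI$ when $r^2=d/(4-3a)$. Finally,

$$2\big[(N+\mu hI)^{-1}-(N+(4-2\mu h)I)^{-1}\big]=(4-3\mu h)P^h.$$

Integrating (24) therefore yields

$$\frac{4-3d}{4-3a}P^\delta\preceq P\preceq\frac{4-3a}{4-3d}P^\nu,$$

which implies (17). ∎

## Appendix B: Proof of Theorem 1

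All expectations are in steady state. Put $\rho=1-d$ and write $\tilde\psi_t=\rho x_{t-1}+e(x_{t-1})-\mu s_t$. The map $e$ vanishes at $0$ and is $(d-a)$-Lipschitz. Define

$$C=(I+N-\rho^2I)^{-1},\qquad C'=((I+N)^2-\rho^2I)^{-1}.$$

Both have norm $1/(1-\rho^2)\le1/d$. Let $c_kI_M$ and $c_k'I_M$ be their diagonal blocks. Assumption 3 gives

$$\tfrac12\sigma_k^2-\beta^2\mathbb E\|x_k\|^2\le\mathbb E\|s_k\|^2\le2\sigma_k^2+2\beta^2\mathbb E\|x_k\|^2.\tag{25}$$

*Exact diffusion.* Take expectations in (11) and discard the nonnegative term $\mathbb E\|y\|^2_{CN}$. This gives

$$\mathbb E\|x\|^2\le\mathbb E\big[2\rho x^{\mathsf T}Ce+\|e\|_C^2\big]+\mu^2\sum_kc_k\mathbb E\|s_k\|^2.$$

The bracket is at most

$$\frac{(1-a)^2-\rho^2}{1-\rho^2}\|x\|^2\le(1-1/\kappa)\|x\|^2.$$

By (8), $2\mu^2\beta^2c_k\le1/(2\kappa)$. With (25), we obtain

$$K\,\mathrm{MSD}_{\rm ed}\le4\kappa\mu^2\sum_kc_k\sigma_k^2.\tag{26}$$

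*Diffusion.* Let $\check x$ and $\check e$ be $x$ and $e(x)$ with their means removed, so that $\mathbb E\|\check e\|^2\le d^2\mathbb E\|\check x\|^2$. Centering (10) and taking $C'$-weighted squares gives

$$\mathbb E\|\check x\|^2\ge2\rho\,\mathbb E\,\check x^{\mathsf T}C'\check e+\mu^2\sum_kc_k'\mathbb E\|s_k\|^2.$$

The first term on the right is at least $-\mathbb E\|\check x\|^2$, because $2\rho d/(1-\rho^2)\le1$. Now use $\mathbb E\|\check x\|^2\le\mathbb E\|x\|^2$, (25), and $\mu^2\beta^2c_k'\le1/4$. The result is

$$K\,\mathrm{MSD}_{\rm d}\ge\tfrac29\mu^2\sum_kc_k'\sigma_k^2.\tag{27}$$

*Comparison.* For $0<w\le1$,

$$\frac w{1-\rho^2w}=w+\frac{\rho^2w^2}{1-\rho^2w}\le w+\frac{2w^2}{1-\rho^2w^2}.$$

Applying this to the eigenvalues of $\bar A$ gives $c_k\le\bar a_{kk}+2c_k'$. Since $\bar a_{kk}\ge1/2$, we have $\bar a_{kk}\le2[\bar A^2]_{kk}\le2c_k'$. Hence $c_k\le4c_k'$, and (26) and (27) prove the theorem. ∎

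## Appendix C: Proof of Theorem 2

*(a)* Comparing coefficients in (16) gives $P^\nu_{\rm ed}\preceq\max\{\kappa,2\}P^\delta_{\rm d}$ and $P^\nu_{\rm d}\preceq\kappa P^\delta_{\rm ed}$. Now apply (17) and (14).

*(b)* For each method, let $\Phi(S)$ be the stationary covariance of $x$ when $f_t$ is white with covariance $S$. Extend $\Phi$ linearly to all symmetric matrices. It maps positive semidefinite matrices to positive semidefinite matrices, and $V=\frac{\mu^2}K\langle I,\Phi(S)\rangle$. We first prove that $\Phi_{\rm ed}$ is self-adjoint and that

$$0\le\langle S,\Phi_{\rm ed}(S)\rangle\le\gamma\langle S,\Phi_{\rm d}(S)\rangle\quad\text{for every symmetric }S.\tag{28}$$

By (10), $\Phi_{\rm d}$ is the inverse of the self-adjoint positive definite map $\mathcal L(\Sigma)=\operatorname{sym}(D_{\rm d}\Sigma R)$.

For exact diffusion, put $D=D_{\rm ed}$, $\Lambda=I+N/2$ and $\eta_t=y_t-\frac12Ux_t$. Then (9) becomes

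$$\Lambda x_t+U\eta_t=Bx_{t-1}+f_{t-1},\qquad\eta_t-\tfrac12Ux_t=\eta_{t-1}+\tfrac12Ux_{t-1}.$$

Let $\Sigma=\mathbb Exx^{\mathsf T}$, $X=\mathbb Ex\eta^{\mathsf T}$ and $Y=\mathbb E\eta\eta^{\mathsf T}$. The covariance of the second equation gives $\operatorname{sym}(UX)=0$. The cross-covariance of the two equations then gives

$$RX+UY=\tfrac12D\Sigma U.\tag{29}$$

The covariance of the first equation is

$$\Lambda\Sigma\Lambda-B\Sigma B+2\operatorname{sym}(\Lambda XU)+UYU=S.$$

Eliminate $UYU$ with (29). Using $\Lambda+B=D$, $\Lambda-B+N/2=R$ and $\operatorname{sym}(NXU)=0$, we reach

$$\operatorname{sym}(D\Sigma R+DXU)=S.\tag{30}$$

These linear identities extend to every symmetric $S$.

Let $\Sigma'$ and $X'$ correspond to a second matrix $S'$. Since $X'^{\mathsf T}U$ is skew-symmetric, $\operatorname{Tr}(X'^{\mathsf T}UY)=0$. Equations (30) and (29) therefore give

$$\langle S',\Sigma\rangle=\operatorname{Tr}(D\Sigma'R\Sigma)+2\operatorname{Tr}(X'^{\mathsf T}RX).$$

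The right side is symmetric in the primed and unprimed variables, so $\Phi_{\rm ed}$ is self-adjoint.

Next, $D_{\rm d}-D=N/2$ and $D\succeq I+N/2$ imply $D_{\rm d}\preceq\gamma D$. Taking $S'=S$ thus gives $\langle S,\Sigma\rangle\ge\gamma^{-1}\langle\Sigma,\mathcal L\Sigma\rangle\ge0$. Together with the Cauchy–Schwarz inequality $\langle S,\Sigma\rangle^2\le\langle S,\mathcal L^{-1}S\rangle\langle\Sigma,\mathcal L\Sigma\rangle$, this proves (28).

Now scale the noise so that $\sigma_0=1$. Polarization and (28) give

$$4\chi\langle I,\Phi_{\rm ed}(S)\rangle\le\gamma\langle S+\chi I,\Phi_{\rm d}(S+\chi I)\rangle.$$

The right side equals

$$\gamma(1+\chi)^2\langle I,\Phi_{\rm d}(S)\rangle-\gamma\langle S-I,\Phi_{\rm d}(\chi^2I-S)\rangle.$$

The last inner product pairs two positive semidefinite matrices, so it is nonnegative. This proves (20). ∎

## Appendix D: Proof of Theorem 3

All transfer functions here are those of exact diffusion, evaluated at $p=\mathrm i\omega$. Subscripts indicate the Hessian, and $c$ denotes absolute constants. By Lemma 2, $\hat V$ is the value of (14) for the Hessian $\hat H$.

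*Step 1: reduction to scalars.* Since $T_H^{-1}-T_{H'}^{-1}=\mu(H-H')$, we have $T_H=ZT_{\nu I}$ with $Z=I-\mu T_H(H-\nu I)$. By (15), $\|Z\|\le\kappa$. Similarly $T_{\hat H}=\hat ZT_{\nu I}$, where $\|\hat Z\|\le\kappa$ and $\hat Z$ commutes with $N$. Therefore

$$T_H-T_{\hat H}=-ZT_{\nu I}ET_{\nu I},\qquad E=\mu(H-\hat H)\hat Z.$$

Here $\|E\|\le\kappa d$, and $\Pi_jE\Pi_j=0$ for all $j$.

Write $T_{\nu I}=\sum_j\tau_j\Pi_j$ and $m_j=2+n_j/2-a$, and set

$$g_j=\frac{|\tau_j|^2}{1+\omega^2}=\frac1{(n_j+a)^2+(m_j\omega-\frac{n_j}{2\omega})^2},\qquad\varphi_l=\max_{j\ne l}|\tau_j|^2.$$

Fix $\omega$, and choose $j$ that maximizes $|\tau_j|$. Split a vector $f$ into $\Pi_jf$ and $(I-\Pi_j)f$. Using $\Pi_jE\Pi_j=0$ on the first part, we get

$$\|(G_H-G_{\hat H})f\|^2\le2\kappa^4d^2\sum_l\varphi_l\,g_l\,\|\Pi_lf\|^2.\tag{31}$$

*Step 2: an overlap estimate.* We claim that, for every $l$,

$$\int_0^\infty\varphi_lg_l\,\mathrm d\omega\le\frac c{a\Delta}\int_0^\infty g_l\,\mathrm d\omega.\tag{32}$$

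If $a>\Delta$, this follows from $\varphi_l\le a^{-2}$. So assume $a\le\Delta$.

Call $j$ *slow* if $n_j<\Delta$. For any other $j$, the proof of (15) gives $|\tau_j|\le2/n_j\le2/\Delta$. Put $\omega_j=\sqrt{n_j/(2m_j)}$. As a function of $\sqrt{n_j}\in[0,1]$, this has derivative at least $1/3$. By (21), the frequencies $\omega_j$ of slow indices are thus at least $\Delta/3$ apart.

For slow $j$, let $I_j$ and $I_j'$ be the open intervals centered at $\omega_j$ with radii $\Delta/12$ and $\Delta/6$. The intervals $I_j'$ are disjoint. For $\omega>0$,

$$|\tau_j|^2\le\frac{1+\omega^2}{a^2+(\omega-\omega_j)^2}\le2+\frac3{a^2+(\omega-\omega_j)^2}.$$

It follows that

$$\int_0^\infty\varphi_lg_l\,\mathrm d\omega\le\frac c{\Delta^2}\int_0^\infty g_l\,\mathrm d\omega+\frac{3\pi}a\sum_{j\text{ slow},\,j\ne l}\ \sup_{I_j\cap(0,\infty)}g_l.$$

The function $g_l$ increases up to $\omega_l$ and decreases afterwards. If $\omega_l\notin I_j'$, the supremum is at most the average of $g_l$ over the component of $I_j'\setminus I_j$ that faces $\omega_l$. These suprema sum to at most $(12/\Delta)\int_0^\infty g_l\,\mathrm d\omega$.

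At most one $j$ in the sum has $\omega_l\in I_j'$, and then $l$ is not slow. In that case,

$$\sup g_l=\frac{2m_l}{\pi(n_l+a)}\int_0^\infty g_l\,\mathrm d\omega\le\frac c\Delta\int_0^\infty g_l\,\mathrm d\omega.$$

This proves (32).

*Step 3: conclusion.* Let $\hat P$ be the inverse matrix in (22). Then $P^\nu_{\rm ed}\preceq\kappa\hat P$, so (31) and (32) give

$$\frac1\pi\int_{\mathbb R}\|(G_H-G_{\hat H})f\|^2\,\mathrm d\omega\le c\,\kappa^6\frac d\Delta\,f^{\mathsf T}\hat Pf.$$

Sum this over the columns $f$ of $S^{1/2}$ and apply the triangle inequality in $L^2$. ∎

## Appendix E: Proof of Corollary 1

*(a)* Theorem 3 gives $\mathrm{MSD}_{\rm ed}=(1+o(1))\hat V$.

For diffusion, split $x=x_0+x_\perp$ with $x_0=\Pi_0x$. Since $\Pi_0(H-\hat H)\Pi_0=0$,

$$\mu|x^{\mathsf T}(H-\hat H)x|\le d\big(2\|x_0\|\|x_\perp\|+\|x_\perp\|^2\big)\le\Big(\frac d{\sqrt{an_1}}+\frac d{n_1}\Big)x^{\mathsf T}Rx.$$

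So replacing $H$ by $\hat H$ changes $R$, and also $D_{\rm d}$, by a factor $1+o(1)$ in the order $\preceq$. It therefore changes $\operatorname{Tr}(\Gamma S)$ by $o(1)\operatorname{Tr}((R^{-1}+D_{\rm d}^{-1})S)$.

We have $R^{-1}+D_{\rm d}^{-1}\preceq2P_{\rm d}+2I$. Also $\operatorname{Tr}S\le4\operatorname{Tr}(P_{\rm d}S)$, because $P_{\rm d}\succeq\bar A^2\otimes I_M$ and $\bar a_{kk}\ge1/2$. By (18), $V_{\rm d}=(1+o(1))\hat V_{\rm d}$, where $\hat V_{\rm d}$ is the variance of diffusion for the Hessian $\hat H$.

Finally, for $n\ge0$ and $0<h\le1$,

$$0\le\frac1{n+h}\Big(\frac1{2+n/2-h}-\frac1{2+n-h}\Big)\le\frac12.$$

Hence $0\le\hat V-\hat V_{\rm d}\le\mu^2\sigma^2/2$. Since $\mu^2\sigma^2\le4V_{\rm d}$, part (a) follows.

*(b)* The eigenvalues of $N$ are comparable to $|\theta|^2$, where $\theta$ ranges over the $K$ Fourier frequencies in $[-\pi,\pi)^2$. Each diagonal block of $P^h$ is $I_M$ times the average eigenvalue of $P^h$. This average tends to infinity, because $|\theta|^{-2}$ is not integrable near the origin of the plane. So $\mu^2\sigma^2=o(V_{\rm d})$ by (17).

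Passing to subsequences, we may assume that $\mu K\to0$ or that $\mu K$ is bounded away from zero. In the first case part (a) applies, since $1-\lambda$ is of order $1/K$. In the second case, (16) shows that the four averages, for the two methods and $h\in\{\nu,\delta\}$, differ by

$$O\Big(1+\frac\mu K\sum_\theta(|\theta|^2+\mu)^{-2}\Big)=O\Big(1+\frac1{\mu K}\Big)=O(1).$$

Now (17) gives the claim. ∎

## Appendix F: Proof of Theorem 4

The eigenvalues of $I-\bar A$ are $\ell_j=4\alpha\sin^2(\pi j/K)$ for $0\le j\le K/2$, and $n_j=\ell_j/(1-\ell_j)$. The gaps between the numbers $\sqrt{n_j}$ are at least those between the numbers $\sqrt{\ell_j}$. Treating $l\le K/4$ and $l>K/4$ separately in (21) gives $\Delta\ge\alpha/K$. For fixed $K$, we also have $\Delta\ge c_K\sqrt\alpha$ with $c_K>0$.

In the examples, $J_k(w)=h_1w^2/2$ on a set $\mathcal B$ of agents, and $J_k(w)=h_0w^2/2$ elsewhere. Let $E$ be the diagonal indicator matrix of $\mathcal B$. Since $[\Pi_j]_{kk}\le2/K$, we have $\|\Pi_jE\Pi_j\|\le\operatorname{Tr}(\Pi_jE)\le2|\mathcal B|/K$. Hence

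$$\|\hat H-h_0I\|\le2\delta|\mathcal B|/K.\tag{33}$$

*(a)* For both methods and every fixed $h>0$,

$$[P^h]_{kk}=\frac{1+o(1)}{4\sqrt{\alpha\mu h}}.\tag{34}$$

Indeed, by (16) this entry is a Riemann sum of a function of $\theta\in[-\pi,\pi]$ that decreases in $|\theta|$ and has maximum $O(1/\mu)$. It differs from the integral by $O(1/(\mu K))=o(\mu^{-1/2})$. The substitution $\theta=\sqrt\mu\,u$ and dominated convergence then give (34). The two-sided bound follows from (14), (17) and (34).

Now suppose $\mu K\to0$. Choose integers $r$ with $\mu^{-1/2}\ll r\ll K$. Let $\mathcal B$ be the set of agents within $r$ hops of agent $1$, and let $S=e_1e_1^{\mathsf T}$. Theorem 3, (33) and (34) give

$$\mathrm{MSD}_{\rm ed}=(1+o(1))\frac{\mu^2}{4K\sqrt{\alpha\mu h_0}}.$$

For diffusion, set

$$v=(N+\mu h_1I)^{-1}e_1=\sum_{t\ge0}(1-\mu h_1)^t\bar A^{t+1}e_1.$$

This is a nonnegative column of a positive definite circulant matrix, so $0\le v_k\le v_1$. Chebyshev's inequality for the random walk with kernel $\bar A$ gives

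$$\sum_{k\notin\mathcal B}v_k\le\sum_{t\ge0}(1-\mu h_1)^t\,\frac{2\alpha(t+1)}{r^2}=\frac{2\alpha}{(\mu h_1r)^2}.$$

The diagonal matrix $\Omega=\mu(H-h_1I)$ vanishes on $\mathcal B$. By the resolvent identity,

$$\big|[R^{-1}]_{11}-v_1\big|=\big|v^{\mathsf T}(\Omega R^{-1}\Omega-\Omega)v\big|\le(1+\kappa)\,d\,v_1\sum_{k\notin\mathcal B}v_k=o(v_1).$$

With (18), (34) and $\|D_{\rm d}^{-1}\|\le1$, this gives

$$\mathrm{MSD}_{\rm d}=(1+o(1))\frac{\mu^2}{4K\sqrt{\alpha\mu h_1}}.$$

Thus $\mathcal P\to\sqrt{h_1/h_0}$. Take $(h_0,h_1)=(\nu,\delta)$ or $(\delta,\nu)$.

*(b)* For fixed $K$, we have $\|N\|=o(\mu)$ and $\mu/\Delta=O(\mu^{1/4})$. The projectors $\Pi_j$ do not depend on $\mu$. Theorem 3 and (18) therefore give

$$\lim_{\mu\to0}\mathcal P=\frac{\operatorname{Tr}(\hat H^{-1}S)}{\operatorname{Tr}(H^{-1}S)}.\tag{35}$$

Take $\mathcal B=\{1\}$ and $S=e_1e_1^{\mathsf T}$. By (33), the ratio (35) tends to $h_1/h_0$ as $K\to\infty$. This gives the limits $\kappa$ and $1/\kappa$.

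For the last claim, take $h_0=\nu$, $h_1=\chi\nu$, $S=H^2$, and $\vartheta=|\mathcal B|/K\to1/(1+\chi)$. In the Fourier basis, $\sum_j\Pi_jE\Pi_j$ has diagonal entries $\vartheta$. Its other nonzero entries are the normalized Fourier coefficients of the indicator of $\mathcal B$ at the frequencies $\pm2j$. For odd $K$ these frequencies are distinct, so Parseval's identity gives

$$\Big\|\sum_j\Pi_jE\Pi_j-\vartheta I\Big\|_F\le1.$$

Hence (35) equals

$$\frac{1+\vartheta(\chi^2-1)}{(1+\vartheta(\chi-1))^2}+o(1)\ \longrightarrow\ \frac{(1+\chi)^2}{4\chi}.$$

Since $A\to I$, we also have $\gamma\to1$. ∎

## Appendix G: Proof of Theorem 5

We first build a network on which diffusion keeps the noise near its source, while exact diffusion spreads it. We then choose a cost that turns widespread fluctuations into a bias.

*Step 1: the network.* Index the agents by $(k,l)\in\{1,\dots,m\}\times\{1,\dots,n\}$, with $m\ge6$. For $\alpha\le1/10$, let

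$$\bar A=I-\alpha\Big[L_m\otimes I_n+I_m\otimes\big(I_n-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}\big)\Big].$$

Then $1-\lambda=8\alpha\sin^2(\pi/m)$, which does not depend on $n$. Write $w=(u,v)$. The agents $(1,l)$ receive standard Gaussian gradient noise in the coordinate $u$, and there is no other noise.

Below, $o(1)$ refers to the successive limits $n\to\infty$, $\mu\to0$, $\alpha\to0$ and $m\to\infty$. The theorem follows by choosing the parameters in the reverse order.

*Step 2: a linear process.* For either method, let $u^0$ be the stationary Gaussian process generated by the cost $\delta u^2/4$. Its variance at agent $(k,l)$ is a mixture of the variances for the operators $L_m$ and $L_m+I$, with weights $1/n$ and $1-1/n$. Only the second remains as $n\to\infty$.

Let $\ell_j\in[1,5]$ be the distinct eigenvalues of $L_m+I$, with projectors $\Pi_j$, and put $\rho_j=1-\alpha\ell_j$. These modes remain stable at $\mu=0$. Their impulse responses at $\mu=0$, for $t\ge1$, are $\rho_j^t$ for diffusion and $\operatorname{Re}\zeta_j^t$ for exact diffusion, where

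$$\zeta_j=\rho_j+\mathrm i\sqrt{\rho_j(1-\rho_j)}.$$

Summing geometric series gives, as $\alpha\to0$,

$$\alpha\sum_t\rho_j^t\rho_{j'}^t\to\frac1{\ell_j+\ell_{j'}},\qquad\alpha\sum_t\operatorname{Re}\zeta_j^t\,\operatorname{Re}\zeta_{j'}^t\to\frac{\mathbf 1_{j=j'}}{2\ell_j}.$$

Hence, for fixed $m$, the quantity $\alpha\mu^{-2}\operatorname{Var}(u^0_{k,l})$ tends to

$$q_k^{\rm d}=\int_0^\infty e^{-2t}[e^{-tL_m}]_{k1}^2\,\mathrm dt\qquad\text{or}\qquad q_k^{\rm ed}=\sum_j\frac{[\Pi_j]_{k1}^2}{2\ell_j}.$$

Both sequences sum to $q=\frac12[(L_m+I)^{-1}]_{11}\in[\frac1{10},\frac12]$.

Since $[\Pi_j]_{k1}^2\le[\Pi_j]_{kk}[\Pi_j]_{11}\le\frac2m[\Pi_j]_{11}$, we have $q_k^{\rm ed}\le2q/m$. In contrast, Chebyshev's inequality for the walk generated by $L_m$ shows that the sum of $q_k^{\rm d}$ beyond $r$ hops from node $1$ is at most $1/(2r^2)$. Therefore $\sum_k\min\{q_k^{\rm d},q/m\}\to0$ as $m\to\infty$.

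Set $\tau^2=\mu^2q/(\alpha m)$ and $[u]=\min\{|u|,\tau\}$. In the rest of the proof, $\overline{\mathbb E}$ denotes the steady-state expectation averaged over agents, and $\|\cdot\|$ is the corresponding root mean square. For both methods, $\|u^0\|=(1+o(1))\tau$. Moreover,

$$\|[u^0]\|=o(\tau)\qquad\text{for diffusion},\tag{36}$$

$$\overline{\mathbb E}\big(1-\cos(u^0/\tau)\big)\ge\tfrac12(1-e^{-1})-o(1)\qquad\text{for exact diffusion}.\tag{37}$$

To see (37), note that the limiting variances $s$ of $u^0/\tau$ lie in $[0,2]$ and average to $1$. On that interval, $1-e^{-s/2}\ge\frac s2(1-e^{-1})$.

*Step 3: the cost.* Let $\epsilon=1/6$, and give every agent the cost

$$J(u,v)=\frac\delta4u^2+\nu v^2+\varphi(u,v),\qquad\varphi=\epsilon\delta\tau^2\Big(1-\cos\frac u\tau\Big)\sin\frac v{\tau\sqrt\kappa}.$$

Put $H_0=\operatorname{diag}\{\delta/2,2\nu\}$. The $uu$, $uv$ and $vv$ entries of $H_0^{-1/2}\nabla^2\varphi\,H_0^{-1/2}$ are bounded in magnitude by $2\epsilon$, $\epsilon$ and $\epsilon$. So $\frac12H_0\preceq\nabla^2J\preceq\frac32H_0$. Since $\kappa\ge4$, Assumption 1 holds. The minimizer is $0$, and $b=0$.

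In steady state, $u-u^0$ is the response of the linear recursion with Hessian $\delta/2$ to the stationary input $-\mu\varphi_u$. Likewise, $v$ is the response of the recursion with Hessian $2\nu$ to $-\mu\varphi_v$. By (15), both methods satisfy

$$\|u-u^0\|\le2\epsilon\min\big\{\|[u]\|,\ \|v\|/\sqrt\kappa\big\},\qquad\|v\|\le\epsilon\sqrt\kappa\,\|[u]\|.\tag{38}$$

*Step 4: diffusion.* By (38), $\|[u]\|\le\|[u^0]\|+2\epsilon\|[u]\|$. So $\|[u]\|=o(\tau)$ by (36). Applying (38) again gives $\mathrm{MSD}_{\rm d}=(1+o(1))\tau^2$.

*Step 5: exact diffusion.* Since $\|[u]\|\le\tau$, (38) gives $\|v\|\le\epsilon\sqrt\kappa\,\tau$ and $\|u-u^0\|\le2\epsilon^2\tau$. With (37), we obtain

$$\overline{\mathbb E}\Big[\Big(1-\cos\frac u\tau\Big)\cos\frac v{\tau\sqrt\kappa}\Big]\ge\tfrac12(1-e^{-1})-3\epsilon^2-o(1)>0.23.$$

Averaging (9) over the agents and using stationarity gives $\overline{\mathbb E}\,\nabla J=0$. In particular, $2\nu\,\overline{\mathbb E}v=-\overline{\mathbb E}\varphi_v$, so

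$$|\overline{\mathbb E}v|\ge\frac{0.23}{12}\sqrt\kappa\,\tau.$$

Hence $\mathrm{MSD}_{\rm ed}\ge(\overline{\mathbb E}v)^2\ge\kappa\tau^2/2800$. Comparing with Step 4 proves the theorem. ∎
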